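# LINEAR INVERSE PROBLEMS THAT ARE SOLVABLE FOR EVERY SEPARABLE CONVEX PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a least-squares problem in a Hilbert space with a penalty that acts separately on the coefficients in a fixed orthonormal basis, through nonnegative lower semicontinuous convex functions vanishing at the origin. We determine the nonzero bounded linear operators $T$ for which a solution exists for all data and all such penalties. This solvability forces the solution sets to be Lipschitz continuous in the data, with a constant $\chi$ independent of the penalty, and it forces the proximal Landweber method to converge strongly. It also forces the kernel of $T$ to split along disjoint blocks of at most $\chi^2\|T\|^2$ coefficients, and this bound is sharp. In particular, the Stewart–Todd condition number of a nonzero indecomposable matrix with $N$ columns is at least $\sqrt N$. The proof of the bound combines Crapo's beta invariant with Huang's signed hypercube. Solvability for all even penalties is characterized as well.

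**Key words.** condition number, existence, inverse problem, matroid, proximal Landweber method, Riesz frame, separable penalty, stability

**AMS subject classifications.** 90C25, 65J22, 15A12, 42C15, 05B35

## 1. Introduction

A common way to recover a signal from linear measurements is to expand it in an orthonormal basis and to penalize each coefficient separately. Sparsity, positivity, amplitude bounds, and knowledge of the support can all be expressed in this way. If signals are identified with their coefficients, the model reads as follows [7, Problem 5.13].

**PROBLEM 1.1.** Let

- (i) $\mathbb K$ be a nonempty finite or countable set and $\mathcal H=\ell^2(\mathbb K)$;
- (ii) $\mathcal G$ be a real Hilbert space, $z\in\mathcal G$, and $T\colon\mathcal H\to\mathcal G$ a nonzero bounded linear operator;
- (iii) $(\phi_k)_{k\in\mathbb K}$ be lower semicontinuous convex functions from $\mathbb R$ to $[0,+\infty]$ that vanish at $0$.

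The task is to

$$
\underset{x\in\mathcal H}{\text{minimize}}\;\; f(x)+\frac12\|Tx-z\|^2,\qquad\text{where}\quad f(x)=\sum_{k\in\mathbb K}\phi_k\big(x(k)\big). \tag{1.1}
$$

We call such a function $f$ a *penalty* and write $G(z)$ for the set of minimizers.

Most results on (1.1) allow a broad class of operators and restrict the penalty [3, 6, 9]. Combettes and Wajs also noted a result of the opposite kind [7, Example 5.17]. If $T$ is bounded below then, whatever the penalty, a solution exists, it is Lipschitz continuous in $z$, and the proximal Landweber method converges strongly to it. Their hypothesis is not necessary for existence, since it can be dropped in finite dimension. We ask exactly which operators make Problem 1.1 solvable for every penalty.

The answer is governed by one constant $\chi(T)$. We show that solvability for all penalties and all data is equivalent to $\chi(T)<+\infty$, to uniform Lipschitz continuity of the solution sets, and to strong convergence of the algorithm in all instances (Theorem 5.3). The main step is a square-root law (Theorem 3.1): *if $\chi(T)<+\infty$, then $\ker T$ splits along disjoint blocks of at most $\chi(T)^2\|T\|^2$ coefficients.* Thus the ambiguity left by the data must be confined to blocks of bounded size. In finite dimension, the law says that an operator with a block of $N$ coefficients amplifies some perturbation of the data by at least $\sqrt N/\|T\|$ in some weighted $\ell^1$ problem (Corollary 5.5).

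The constant $\chi(T)$ is known in two other settings. For matrices, it is the condition number of weighted least squares studied by Stewart [18] and Todd [19], which controls the complexity of the Vavasis–Ye method [20]; see the survey [10]. Upper bounds on the sensitivity of separable problems by means of sign-conformal decompositions are classical [12, 17], and Lipschitz continuity of the solution set of the $\ell^1$ problem is treated in [15].

In infinite dimension, and for surjective $T$, the condition $\chi(T)<+\infty$ means that the columns of $T$ form a Riesz frame [2, 5]. The closest earlier work is that of Casazza [4]. He showed that the redundant vectors of such a frame have supports of bounded size relative to a Riesz basis contained in it. He also showed that frames all of whose subfamilies are frame sequences are finite-dimensional modifications of Riesz frames. Bounded supports do not exclude infinite chains of overlapping relations, whereas Theorem 3.1 does. To our knowledge, the splitting into finite blocks, the sharp bound on their size, and the equivalence with solvability are new.

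Section 2 collects the tools. Section 3 proves the square-root law and shows that it is sharp. Section 4 derives the finiteness of $\chi(T)$ from the solvability of box-constrained problems. Section 5 contains the characterizations, for general and for even penalties, and some examples.

### 1.1. Notation

The canonical basis of $\mathcal H$ is $(e_k)_{k\in\mathbb K}$, and $\operatorname{supp}x=\{k\in\mathbb K\mid x(k)\ne0\}$. For $S\subset\mathbb K$, $\mathcal H_S$ is the space of vectors supported in $S$, $Q_S$ is the projector onto $\mathcal H_S$, and $T_S$ is the restriction of $T$ to $\mathcal H_S$. Throughout,

$$
V=\ker T\quad\text{and}\quad V_S=V\cap\mathcal H_S .
$$

For a nonempty closed convex set $C$, we denote by $P_C$, $d_C$, and $\iota_C$ its projector, distance function, and indicator function. Weak convergence is denoted by $\rightharpoonup$.

A *box* is a set $C=\{x\in\mathcal H\mid(\forall k\in\mathbb K)\;x(k)\in I_k\}$, where each $I_k$ is a closed interval containing $0$. It is *symmetric* if $C=-C$. The indicator function of a box is a penalty, which is even if the box is symmetric. For $h\in\mathcal H$, $[0,h]$ is the box for which $I_k$ has endpoints $0$ and $h(k)$. In Sections 2–4 we allow $T=0$, so that the results can be applied to restrictions.

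## 2. The stability constant and the blocks

### 2.1. The stability constant

**DEFINITION 2.1.** The constant $\chi(T)\in[0,+\infty]$ is the infimum of the numbers $\ell\in[0,+\infty[$ such that, for every $S\subset\mathbb K$,

$$
(\forall x\in\mathcal H_S)\quad d_{V_S}(x)\le\ell\,\|Tx\|. \tag{2.1}
$$

If $\chi(T)<+\infty$, we set $c(T)=\max\{1,\chi(T)\|T\|\}$.

Taking $S=\mathbb K$ shows that $c(T)=\chi(T)\|T\|$ when $T\neq0$. For a fixed $S$, (2.1) holds for some $\ell$ if and only if $T(\mathcal H_S)$ is closed. Moreover, $\chi(T_S)\le\chi(T)$.

Suppose that $\mathbb K$ is finite and $T\ne0$. Every vector in $T(\mathcal H_S)$ is a combination of linearly independent columns indexed in $S$. Hence

$$
\chi(T)=\max\big\{\|x\|/\|Tx\|\;\big|\;V_S=\{0\},\;x\in\mathcal H_S\smallsetminus\{0\}\big\}. \tag{2.2}
$$

If $S$ is maximal with $V_S=\{0\}$, then $V$ is the graph of a matrix $M_S$ which expresses the coordinates in $S$ in terms of the others. For $x\in\mathcal H_S$ we have $\|P_{V^\perp}x\|^2=\langle x\mid(\mathrm{Id}+M_SM_S^*)^{-1}x\rangle$. Therefore, with the maximum taken over these sets $S$,

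$$
\chi(P_{V^\perp})^2=1+\max_S\|M_S\|^2. \tag{2.3}
$$

**LEMMA 2.2.** *Suppose that $\chi(T)<+\infty$.*

- (i) *If $S\subset\mathbb K$ and $v\in V\cap V_S^\perp$, then $\|v\|\le c(T)\|v-Q_Sv\|$.*
- (ii) *For every $h\in\mathcal H$, there exists $h'\in[0,h]$ such that $Th'=Th$ and $\|h'\|\le\chi(T)\|Th\|$.*

*Proof.* (i): Set $y=Q_Sv$. The claim is clear if $y=0$. Otherwise, set $t=\|y\|^2/\|v\|^2$. Since $y\perp V_S$, $Tv=0$, and $\langle y\mid v\rangle=\|y\|^2$,

$$
\|y\|=d_{V_S}(y)\le\chi(T)\|T(y-tv)\|\le c(T)\|y-tv\|=c(T)\,\|y\|\,\frac{\|v-y\|}{\|v\|}.
$$

(ii): Suppose first that $\operatorname{supp}h$ is finite, and let $h'$ be the point of minimal norm in $[0,h]\cap(h+V)$. Consider the polyhedron

$$
K=\big\{y\in h+V\;\big|\;\operatorname{supp}y\subset\operatorname{supp}h',\;\;(\forall k\in\mathbb K)\;\;y(k)h'(k)\ge0\big\}.
$$

If $K$ had a recession direction $v\neq0$ then, for small $t>0$, $h'-tv$ would be a point of $[0,h]\cap(h+V)$ with smaller norm. Thus $K$ is a polytope. A vertex $y$ of $K$ satisfies $V_{\operatorname{supp}y}=\{0\}$, so $\|y\|\le\chi(T)\|Ty\|=\chi(T)\|Th\|$. The same bound holds for $h'\in K$ by convexity.

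For general $h$, apply this to $Q_{S_n}h$, where the finite sets $S_n$ increase to $\mathbb K$, and take a weak cluster point of the resulting vectors in $[0,h]$. □

### 2.2. Blocks and circuits

**DEFINITION 2.3.** Join two distinct indices $k$ and $l$ by an edge if $\langle P_Ve_k\mid e_l\rangle\ne0$. The connected components of the resulting graph on $\mathbb K$ are the *blocks* of $T$. We call $T$ *indecomposable* if it has a single block. A *circuit* of $T$ is a nonzero vector in $V$ whose support is minimal for inclusion.

The inclusion $Q_S(V)\subset V$ holds if and only if $Q_S$ commutes with $P_V$, that is, if and only if $S$ is a union of blocks. The blocks therefore form the finest partition of $\mathbb K$ along which $V$ splits. For every $S\subset\mathbb K$, $V_S$ is the Hilbert direct sum of the spaces $V_{S\cap B}$, where $B$ runs through the blocks.

A circuit $g$ is supported in one block and satisfies $V_{\operatorname{supp}g}=\mathbb Rg$. In particular, a finite set supports only finitely many circuits up to scaling.

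### 2.3. Combinatorial tools

**LEMMA 2.4.** [17] *If $B\subset\mathbb K$ has at most $m<+\infty$ elements, then every $v\in V_B$ is a sum of at most $m$ circuits that lie in $[0,v]$.*

A matroid on a finite set $B$ with rank function $r$ is *connected* if the equality $r(S)+r(B\smallsetminus S)=r(B)$ holds only for $S=\varnothing$ and $S=B$. The next lemma says that the beta invariant of such a matroid does not vanish.

**LEMMA 2.5.** [8] *If $r$ is the rank function of a connected matroid on a finite set $B$ with $|B|\ge2$, then $\sum_{S\subset B}(-1)^{|S|}r(S)\neq0$.*

**LEMMA 2.6.** [13] *Let $B$ be a totally ordered set with $N$ elements. For $\psi\colon2^B\to\mathcal H$, set $\|\psi\|^2=\sum_{S\subset B}\|\psi(S)\|^2$ and*

$$
(H\psi)(S)=\sum_{k\in B}(-1)^{|\{l\in S\,\mid\, l<k\}|}\,\psi\big(S\triangle\{k\}\big). \tag{2.4}
$$

*Then $\|H\psi\|^2=N\|\psi\|^2$.*

*Proof.* The $N$ summands in (2.4) define self-adjoint involutions which anticommute pairwise. Hence $H^*H=H^2=N\,\mathrm{Id}$. □

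## 3. The size of the blocks

### 3.1. The square-root law

The operator $H$ comes from Huang's proof of the sensitivity conjecture [13]. It is used there and in [1] to turn the degree of a Boolean function into a square-root lower bound. Here we apply it to functions whose value at $S$ lies in $V_S$.

**THEOREM 3.1.** *Suppose that $\chi(T)<+\infty$. Then every block of $T$ has at most $c(T)^2$ elements.*

*Proof.* Assume first that $\mathbb K$ is finite. Let $B$ be a block with $N$ elements. Since $c(T)\ge1$, we may assume that $N\ge2$. The columns $(Te_k)_{k\in B}$ define a matroid with rank function $r(S)=|S|-\dim V_S$. If $S\subset B$ and $r(S)+r(B\smallsetminus S)=r(B)$, then $V_B=V_S\oplus V_{B\smallsetminus S}$. Hence $Q_S(V)\subset V$, and $S$ is either $\varnothing$ or $B$. The matroid is thus connected. Since $\sum_{S\subset B}(-1)^{|S|}|S|=0$, Lemma 2.5 gives

$$
\sum_{S\subset B}(-1)^{|S|}\dim V_S\ne0. \tag{3.1}
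$$

For $i\in\{0,1\}$, let $\mathcal E_i$ be the space of functions $\psi$ on $2^B$ such that $\psi(S)\in V_S$ for every $S$, and $\psi(S)=0$ unless $|S|\equiv i\pmod 2$. By (3.1), we can choose $i$ so that $\dim\mathcal E_i>\dim\mathcal E_{1-i}$. The linear map

$$
\psi\mapsto\Big(P_{V_S}\big((H\psi)(S)\big)\Big)_{S\subset B}
$$

sends $\mathcal E_i$ into $\mathcal E_{1-i}$, so it annihilates some $\psi\in\mathcal E_i\smallsetminus\{0\}$. Set $\varphi=H\psi$. Each $\varphi(S)$ is a linear combination of values of $\psi$, and therefore

$$
(\forall S\subset B)\quad\varphi(S)\in V_B\cap V_S^\perp. \tag{3.2}
$$

Now fix $S\subset B$ and $k\in B\smallsetminus S$. For $l\ne k$, the vector $\psi(S\triangle\{l\})$ is supported in a set that does not contain $k$. Only one term of (2.4) contributes to the $k$th coordinate, and we get $\varphi(S)(k)=\pm\psi(S\cup\{k\})(k)$. Summing over $S$ and $k$ yields

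$$
\sum_{S\subset B}\|\varphi(S)-Q_S\varphi(S)\|^2=\sum_{S'\subset B}\;\sum_{k\in S'}|\psi(S')(k)|^2=\|\psi\|^2. \tag{3.3}
$$

By Lemma 2.6, (3.2), Lemma 2.2(i), and (3.3),

$$
N\|\psi\|^2=\sum_{S\subset B}\|\varphi(S)\|^2\le c(T)^2\|\psi\|^2 .
$$

This settles the finite case.

Next, let $\mathbb K$ be infinite and let the finite sets $S_n$ increase to $\mathbb K$. For every $v\in V$,

$$
d_{V_{S_n}}(v)\le\|v-Q_{S_n}v\|+\chi(T)\|TQ_{S_n}v\|\to0 .
$$

The increasing subspaces $V_{S_n}$ thus have dense union in $V$ (compare [2]), and $P_{V_{S_n}}\to P_V$ pointwise. Consequently, each edge of the graph of $T$ is an edge of the graph of $T_{S_n}$ for large $n$. A finite connected subgraph with $N$ vertices therefore lies in one block of some $T_{S_n}$, and $N\le c(T_{S_n})^2\le c(T)^2$. □

The bound is attained for every size and every nontrivial rank.

**EXAMPLE 3.2.** Let $r\geq1$ and $m\ge1$ be integers, $N=r+m$, and $\alpha=\sqrt{(N-1)/(rm)}$. Set

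$$
V=\big\{(\xi,\eta)\in\mathbb R^r\times\mathbb R^m\;\big|\;\xi_1=\cdots=\xi_r=\alpha(\eta_1+\cdots+\eta_m)\big\}
$$

and $T=P_{V^\perp}$. Then $T$ is indecomposable, has rank $r$, and satisfies $c(T)^2=N$.

*Proof.* The $m$ vectors in $V$ for which $\eta$ is a canonical basis vector are circuits. Their supports overlap and cover all the indices, so there is one block.

A maximal set $S$ with $V_S=\{0\}$ consists either of all the $\xi$-indices, or of $r-1$ of them and one $\eta$-index. In the first case all entries of $M_S$ equal $\alpha$, and $\|M_S\|^2=\alpha^2rm=N-1$. In the second case, up to relabeling,

$$
M_S\colon(\xi_1,\eta_2,\dots,\eta_m)\mapsto\big(\xi_1,\dots,\xi_1,\;\xi_1/\alpha-\eta_2-\cdots-\eta_m\big).
$$

This matrix has rank at most $2$. With $p=(r-1)(m-1)$, the squares of its entries sum to $N-2+\alpha^{-2}=N-1+p/(N-1)$, and the squares of its $2\times2$ minors sum to $p$. Its nonzero squared singular values are thus among $N-1$ and $p/(N-1)$, and the former is the larger. We conclude by (2.3). □

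**REMARK 3.3.**

- (i) Existing results give only a fourth-root law in finite dimension. The circuits and cocircuits of the column matroid have at most $c(T)^2$ elements, by Lemma 2.2(i) and the self-duality of (2.3). The theorem of Lemos and Oxley [14] then bounds a block with at least two elements by $c(T)^4/2$.
- (ii) The constant $\sqrt N$ also appears in the conjecture of [11], which concerns the best conditioned submatrix, whereas Theorem 3.1 concerns the worst invertible one. Example 3.2 is a weighted series-parallel network. Such networks were proposed as extremal for that conjecture in [16]. We do not classify the cases of equality in Theorem 3.1.

### 3.2. Consequences

**COROLLARY 3.4.**

- (i) *Let $A$ be an indecomposable $r\times N$ matrix of rank $r\ge1$. Then $A$ has an invertible $r\times r$ submatrix $A_S$ such that $\|A_S^{-1}A\|\ge\sqrt N$.*
- (ii) *Let $0<\alpha\le\beta<+\infty$, and let $(u_k)_{k\in\mathbb K}$ be a family in $\mathcal G$ every subfamily of which is a frame for its closed span with bounds $\alpha$ and $\beta$. Then $\mathbb K$ has a partition into sets of at most $\beta/\alpha$ elements such that every relation $\sum_kx(k)u_k=0$ with $x\in\ell^2(\mathbb K)$ holds separately on each set.*

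*Proof.* (i): With $V=\ker A$, we have $\|A_S^{-1}A\|^2=1+\|M_S\|^2$. Apply Theorem 3.1 to $P_{V^\perp}$ and use (2.3).

(ii): The operator $T\colon x\mapsto\sum_kx(k)u_k$ satisfies $\|T\|^2\le\beta$ and $\chi(T)^2\le1/\alpha$. □

The maximum of $\|A_S^{-1}A\|$ in (i) is the Stewart–Todd number $\bar\chi_A$. Multiplying the columns by nonzero scalars preserves the blocks, so no rescaling can bring this number below $\sqrt N$.

**PROPOSITION 3.5.** *We have $\chi(T)<+\infty$ if and only if the following three conditions hold.*

- (a) *The range of $T$ is closed.*
- (b) *There is an integer $m$ such that every block has at most $m$ elements.*
- (c) *There is $\rho\in\,]0,+\infty[$ such that $\|g\|\le\rho|g(k)|$ for every circuit $g$ and every $k\in\operatorname{supp}g$.*

*Proof.* If $\chi(T)<+\infty$, then (a) follows from (2.1) with $S=\mathbb K$, (b) from Theorem 3.1, and (c) from Lemma 2.2(i) with $S=\operatorname{supp}g\smallsetminus\{k\}$.

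Conversely, let $S\subset\mathbb K$, $x\in\mathcal H_S$, and $v=P_Vx$. For each block $B$, set $\delta_B=\|Q_B(x-v)\|$ and decompose $Q_Bv$ as in Lemma 2.4. Let $w_B$ be the sum of those circuits in the decomposition that are supported in $S$. Any other circuit $g$ in it has an index $k\in\operatorname{supp}g\smallsetminus S$, and

$$
\|g\|\le\rho|g(k)|\le\rho|v(k)|=\rho|v(k)-x(k)|\le\rho\,\delta_B .
$$

Thus $\|Q_Bx-w_B\|\le(1+m\rho)\delta_B$. Summing the squares over the blocks gives $d_{V_S}(x)\le(1+m\rho)d_V(x)$. By (a), $d_V(x)$ is at most a fixed multiple of $\|Tx\|$. □

## 4. Operators that map boxes to closed sets

The first part of the next proof uses only coordinate subspaces and is close in spirit to [4]. The remaining arguments use other boxes to remove the finite-dimensional defects that this part leaves.

**PROPOSITION 4.1.** *Suppose that $T(C)$ is closed for every symmetric box $C$. Then $\chi(T_{\mathbb K\smallsetminus D})<+\infty$ for some finite set $D\subset\mathbb K$.*

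*Proof.* We may assume that $\mathbb K$ is infinite. For $\ell\in\mathbb N$, let $\mathcal F_\ell$ be the family of sets $S$ that satisfy (2.1). Equivalently, $S\in\mathcal F_\ell$ if, for every $x\in\mathcal H_S$, there exists $y\in\mathcal H_S$ such that $Ty=Tx$ and $\|y\|\le\ell\|Tx\|$. Since each $\mathcal H_S$ is a symmetric box, these families cover $2^{\mathbb K}$.

Each $\mathcal F_\ell$ is closed in the product topology. Indeed, let $S_n\in\mathcal F_\ell$ converge to $S$, and let $x\in\mathcal H_S$. Then $Q_{S_n}x\to x$. The vectors $y_n\in\mathcal H_{S_n}$ associated with $Q_{S_n}x$ are bounded, and any weak cluster point of $(y_n)$ lies in $\mathcal H_S$ and has the required properties. By Baire's theorem, there exist $\ell\in\mathbb N$ and disjoint finite sets $E$ and $F$ such that

$$
E\subset S\subset\mathbb K\smallsetminus F\quad\Rightarrow\quad S\in\mathcal F_\ell. \tag{4.1}
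$$

Set $\mathbb L=\mathbb K\smallsetminus(E\cup F)$, $Y=T(\mathcal H_E)$, $T'=P_{Y^\perp}T_{\mathbb L}$, and $W=\ker T'$. Let $S\subset\mathbb L$ and $x\in\mathcal H_S$. Since $T'x\in T(\mathcal H_{S\cup E})$, (4.1) provides $y\in\mathcal H_{S\cup E}$ such that $Ty=T'x$ and $\|y\|\le\ell\|T'x\|$. Then $T'Q_Sy=T'x$ and $\|Q_Sy\|\le\ell\|T'x\|$. Hence $\chi(T')\le\ell$ and, by Theorem 3.1, the blocks of $T'$ are finite.

We claim that $T$ vanishes on $W_B=W\cap\mathcal H_B$ for all but finitely many blocks $B$ of $T'$. Otherwise, Lemma 2.4 yields circuits $(g_i)_{i\in\mathbb N}$ of $T'$, of norm $1$ and supported in distinct blocks, such that $Tg_i\in Y\smallsetminus\{0\}$. Since $g_i\rightharpoonup0$ and $\dim Y<+\infty$, we have $Tg_i\to0$. After passing to a subsequence and changing signs, we can assume that, for some $u\in Y$,

$$
\sum_{i\in\mathbb N}\|Tg_i\|<+\infty\quad\text{and}\quad(\forall i\in\mathbb N)\;\;\langle Tg_i\mid u\rangle>0 .
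$$

Let $C$ be the symmetric box defined by $|x(k)|\le\sum_i|g_i(k)|$ for every $k$, and set $z=\sum_iTg_i\in Y$. The finite partial sums of $\sum_ig_i$ lie in $C$. Since $T(C)$ is closed, $z=Tx$ for some $x\in C$.

Now $T'x=0$, and the component of $x$ in the block of $g_i$ is supported in $\operatorname{supp}g_i$. Hence $x=\sum_it_ig_i$ with $|t_i|\le1$ and $t_i\to0$. This leads to the contradiction

$$
\langle z\mid u\rangle=\sum_{i\in\mathbb N}t_i\langle Tg_i\mid u\rangle<\sum_{i\in\mathbb N}\langle Tg_i\mid u\rangle=\langle z\mid u\rangle,
$$

and proves the claim.

Let $D$ be the union of $E$, $F$, and the exceptional blocks. For $S\subset\mathbb K\smallsetminus D$ we have $V_S=W_S$. Therefore $d_{V_S}(x)\le\ell\|T'x\|\le\ell\|Tx\|$ for every $x\in\mathcal H_S$. □

**PROPOSITION 4.2.** *Suppose that $T(C)$ is closed for every box $C$. Then $\chi(T)<+\infty$.*

*Proof.* The hypothesis passes to the restrictions of $T$. By Proposition 4.1 and induction on $|D|$, it suffices to treat the case when $\mathbb K=\mathbb L\cup\{j\}$, $j\notin\mathbb L$, and $\chi(T_{\mathbb L})<+\infty$. We first show that

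$$
V=V_{\mathbb L}+\mathbb Rg\quad\text{for some finitely supported }g\in V. \tag{4.2}
$$

If $V=V_{\mathbb L}$, take $g=0$. Otherwise $e_j+y\in V$ for some $y\in\mathcal H_{\mathbb L}$. For each block $B$ of $T_{\mathbb L}$, which is finite, choose $y_B\in Q_By+V_B$ with minimal support. Then $V_{\operatorname{supp}y_B}=\{0\}$, and hence

$$
\|y_B\|\le\chi(T_{\mathbb L})\|Ty_B\|\le\chi(T_{\mathbb L})\|T\|\,\|Q_By\|.
$$

Thus $g=e_j+\sum_By_B$ is a well-defined element of $V$, and $V=V_{\mathbb L}+\mathbb Rg$. With $S=\operatorname{supp}g$, we have $V_{S\smallsetminus\{j\}}=\{0\}$ and therefore $V_S=\mathbb Rg$.

Suppose that $S$ is infinite, and consider the box $C=\{x\in\mathcal H_S\mid(\forall k\in S)\;x(k)g(k)\ge0\}$. If $x\in\mathcal H_S$ is finitely supported, then $x+tg\in C$ for large $t$. Hence $T(C)$ is dense in $T(\mathcal H_S)$ and, being closed, is equal to it.

Choose distinct indices $k_i\in S$ with $|g(k_i)|\le4^{-i}$, and set $x=-\sum_i2^ig(k_i)e_{k_i}\in\mathcal H_S$. No point of $x+\mathbb Rg=x+V_S$ lies in $C$, so $Tx\notin T(C)$. This contradiction establishes (4.2).

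Let $B_0$ be the union of $\{j\}$ and the blocks of $T_{\mathbb L}$ that meet $\operatorname{supp}g$. It is a finite set. By (4.2), every block of $T$ is contained in $B_0$ or in a block of $T_{\mathbb L}$. Likewise, every circuit of $T$ is supported in $B_0$ or is a circuit of $T_{\mathbb L}$. Conditions (b) and (c) of Proposition 3.5 therefore pass from $T_{\mathbb L}$ to $T$. Condition (a) holds because $\mathcal H$ is a box. □

## 5. Existence, stability, and convergence

### 5.1. Sufficient conditions

From now on $T\ne0$. Every penalty $f$ is convex and lower semicontinuous, and its proximity operator acts coordinatewise [7, Example 2.19]. Note also that $f(x')\le f(x)$ whenever $x'\in[0,x]$.

**PROPOSITION 5.1.**

- (i) *Existence: Suppose that $D$ is finite and $\chi(T_{\mathbb K\smallsetminus D})<+\infty$. If $D=\varnothing$ or if $f$ is even, then $G(z)\ne\varnothing$.*
- (ii) *Stability: Suppose that $\chi(T)<+\infty$. Then, for all $z,\tilde z\in\mathcal G$ and every $x\in G(z)$, there exists $\tilde x\in G(\tilde z)$ such that $\|x-\tilde x\|\le\chi(T)\|z-\tilde z\|$.*

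*Proof.* (i): Let $(x_n)_{n\in\mathbb N}$ be a minimizing sequence with finite objective values. Then $(f(x_n))$ and $(Tx_n)$ are bounded. We may assume that $x_n$ has minimal norm in the closed convex set $\{y\mid Ty=Tx_n,\;f(y)\le f(x_n)\}$. It follows that $x_n\perp V_Z$, where $Z=\{k\mid\phi_k\equiv0\}$. Set $t_n=\|Q_Dx_n\|$. Lemma 2.2(ii), applied to $T_{\mathbb K\smallsetminus D}$ and $x_n-Q_Dx_n$, gives by minimality

$$
\|x_n-Q_Dx_n\|\le\chi(T_{\mathbb K\smallsetminus D})\big(\|Tx_n\|+\|T\|t_n\big). \tag{5.1}
$$

If $(t_n)$ is bounded, as it is when $D=\varnothing$, then $(x_n)$ is bounded and any weak cluster point is a solution.

Otherwise $f$ is even and, along a subsequence, $t_n\to+\infty$ and $x_n/t_n\rightharpoonup v$. The limit satisfies $\|Q_Dv\|=1$, $Tv=0$, and $v\perp V_Z$. For every $s>0$, we have $f(sv)\le\liminf\,(s/t_n)f(x_n)=0$. By evenness, $\phi_k\equiv0$ for every $k\in\operatorname{supp}v$. Thus $v\in V_Z$, and hence $v=0$, which is impossible.

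(ii): Take $y\in G(\tilde z)$ and set $h=y-x$. The optimality conditions [7, Proposition 5.3(iv)] give

$$
\langle Th\mid z-Tx\rangle+f(x)\le f(y)\quad\text{and}\quad-\langle Th\mid\tilde z-Ty\rangle+f(y)\le f(x).
$$

Adding them shows that $\|Th\|\le\|z-\tilde z\|$. Let $h'$ be as in Lemma 2.2(ii). Convexity in each coordinate yields

$$
f(x+h')+f(x+h-h')\le f(x)+f(y).
$$

Since $h-h'\in V$ and $x\in G(z)$, we have $f(x+h-h')\ge f(x)$. Hence $f(x+h')\le f(y)$. Since also $T(x+h')=Ty$, the point $\tilde x=x+h'$ lies in $G(\tilde z)$, and $\|h'\|\le\chi(T)\|z-\tilde z\|$. □

The proximal Landweber method starts from any $x_0\in\mathcal H$ and iterates

$$
x_{n+1}=x_n+\lambda_n\Big(\operatorname{prox}_{\gamma_nf}\big(x_n+\gamma_n(T^*(z-Tx_n)-b_n)\big)+a_n-x_n\Big), \tag{5.2}
$$

where

$$
0<\inf_n\gamma_n\le\sup_n\gamma_n<\frac{2}{\|T\|^2},\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n\le1,\qquad\sum_n\big(\|a_n\|+\|b_n\|\big)<+\infty. \tag{5.3}
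$$

**PROPOSITION 5.2.** *Suppose that $\chi(T)<+\infty$. Then every sequence generated by (5.2)–(5.3) converges strongly to a point in $G(z)$.*

*Proof.* We have $G(z)\ne\varnothing$ by Proposition 5.1(i). By [7, Theorem 5.5(i)&(ii)], there exists $x\in G(z)$ such that $h_n=x_n-x$ and $r_n=T^*Th_n$ satisfy

$$
h_n\rightharpoonup0\quad\text{and}\quad\sum_{n\in\mathbb N}\|r_n\|^2<+\infty .
$$

Applying (2.1) with $S=\mathbb K$ gives $\|P_{V^\perp}h_n\|\le\chi(T)^2\|r_n\|$.

Let $R$ be a union of blocks. Since $Q_Rr_n\in V^\perp$, we have $|\langle h_n\mid Q_Rr_n\rangle|\le\chi(T)^2\|r_n\|^2$. With $\gamma=\sup_n\gamma_n$ and $\mu=2\gamma\chi(T)^2+\gamma^2$, this implies

$$
\|Q_R(h_n-\gamma_nr_n)\|^2\le\|Q_Rh_n\|^2+\mu\|r_n\|^2 .
$$

Now $x=\operatorname{prox}_{\gamma_nf}(x+\gamma_nT^*(z-Tx))$, and the proximity operator is nonexpansive in each coordinate. Hence

$$
\|Q_Rh_{n+1}\|\le\big(\|Q_Rh_n\|^2+\mu\|r_n\|^2\big)^{1/2}+\|a_n\|+\gamma\|b_n\|.
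$$

Since $(h_n)$ is bounded, there is a summable nonnegative sequence $(\varepsilon_n)$, *independent of $R$*, such that $\|Q_Rh_{n+1}\|^2\le\|Q_Rh_n\|^2+\varepsilon_n$.

Given $\varepsilon>0$, choose $p$ such that $\sum_{n\ge p}\varepsilon_n\le\varepsilon$. The blocks are finite by Theorem 3.1, so we can choose $R$ with finite complement and $\|Q_Rh_p\|^2\le\varepsilon$. Then $\|Q_Rh_n\|^2\le2\varepsilon$ for every $n\ge p$, while weak convergence gives $Q_{\mathbb K\smallsetminus R}h_n\to0$. Thus $\limsup\|h_n\|^2\le2\varepsilon$. □

### 5.2. Characterizations

**THEOREM 5.3.** *Let $T\colon\mathcal H\to\mathcal G$ be a nonzero bounded linear operator. Then the following are equivalent.*

- (i) *Problem 1.1 has a solution for every penalty and every $z\in\mathcal G$.*
- (ii) *$T(C)$ is closed for every box $C$.*
- (iii) *$\chi(T)<+\infty$.*
- (iv) *Conditions (a)–(c) of Proposition 3.5 hold.*
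- (v) *There exists $\ell\in[0,+\infty[$ such that, for every penalty, all $z,\tilde z\in\mathcal G$, and every $x\in G(z)$, some $\tilde x\in G(\tilde z)$ satisfies $\|x-\tilde x\|\le\ell\|z-\tilde z\|$.*
- (vi) *For every penalty and every $z\in\mathcal G$, every sequence generated by (5.2)–(5.3) converges strongly.*

*In this case, the least constant in (v) is $\chi(T)$, and every block has at most $\chi(T)^2\|T\|^2$ elements.*

*Proof.* (i)⇒(ii): If $f=\iota_C$ and $z\in\overline{T(C)}$, then any solution $x$ satisfies $x\in C$ and $Tx=z$.

(ii)⇒(iii)⇔(iv): See Propositions 4.2 and 3.5.

(iii)⇒(v) with $\ell=\chi(T)$, and (iii)⇒(vi): See Propositions 5.1(ii) and 5.2.

(v)⇒(iii): Let $f=\iota_{\mathcal H_S}$ and $x\in\mathcal H_S$. Then $x\in G(Tx)$ and $G(0)=V_S$, so (2.1) holds. Hence $\chi(T)\le\ell$.

(vi)⇒(i): Take $\gamma_n\equiv1/\|T\|^2$, $\lambda_n\equiv1$, and $a_n\equiv b_n\equiv0$. The limit is a fixed point of the iteration, and thus a solution [7, Proposition 3.1(iii)].

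The bound on the blocks is Theorem 3.1. □

Restricting to even penalties enlarges the class of operators, but only by finitely many columns.

**THEOREM 5.4.** *Let $T\colon\mathcal H\to\mathcal G$ be a nonzero bounded linear operator. Then the following are equivalent.*

- (i) *Problem 1.1 has a solution for every even penalty and every $z\in\mathcal G$.*
- (ii) *$T(C)$ is closed for every symmetric box $C$.*
- (iii) *$\chi(T_{\mathbb K\smallsetminus D})<+\infty$ for some finite set $D\subset\mathbb K$.*

*Proof.* The implication (i)⇒(ii) is proved as in Theorem 5.3, (ii)⇒(iii) is Proposition 4.1, and (iii)⇒(i) is Proposition 5.1(i). □

In finite dimension, the worst case in Theorem 5.3(v) already occurs for iterative soft-thresholding models with unique solutions.

**COROLLARY 5.5.** *Suppose that $\mathbb K$ is finite and that $T$ has a block with $N$ elements. Then there exist weights $\omega_k>0$ and data $z\ne\tilde z$ for which Problem 1.1 with $\phi_k=\omega_k|\cdot|$ has unique solutions $x$ and $\tilde x$, respectively, and*

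$$
\|x-\tilde x\|=\chi(T)\|z-\tilde z\|\ge\frac{\sqrt N}{\|T\|}\,\|z-\tilde z\|.
$$

*Proof.* By (2.2), there exist $S$ with $V_S=\{0\}$ and $h\in\mathcal H_S\smallsetminus\{0\}$ with $\|h\|=\chi(T)\|Th\|$. Choose $u\in\mathcal G$ such that $\langle Te_k\mid u\rangle=1$ for every $k\in S$. Set $\omega_k=1$ for $k\in S$, and $\omega_k=1+|\langle Te_k\mid u\rangle|$ otherwise.

Let $x\in\mathcal H_S$ have nonnegative entries, and let $z=Tx+u$. Since $f(x)=\langle Tx\mid u\rangle$, the objective at any $y$ exceeds the objective at $x$ by

$$
\tfrac12\|T(y-x)\|^2+f(y)-\langle Ty\mid u\rangle\ge\tfrac12\|T(y-x)\|^2+\sum_{k\notin S}|y(k)|.
$$

The right-hand side is positive unless $y=x$, so $G(z)=\{x\}$. Apply this to the positive and negative parts of $h$, and use Theorem 3.1. □

### 5.3. Examples

**EXAMPLE 5.6** (Binning). Partition $\mathbb N$ into sets $B_n$ with $m$ elements each, and let $(Tx)(n)=\sum_{k\in B_n}x(k)$. For $x\in\mathcal H_S$,

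$$
d_{V_S}^2(x)=\sum_{n:\;S\cap B_n\neq\varnothing}\frac{|(Tx)(n)|^2}{|S\cap B_n|}.
$$

Hence $\chi(T)=1$, while $\|T\|=\sqrt m$. All the statements of Theorem 5.3 hold, and the bound on the blocks is an equality. For $m\ge2$, the kernel is infinite-dimensional.

**EXAMPLE 5.7** (Overlapping averages). On $\ell^2(\mathbb Z)$, let $(Tx)(n)=x(2n-1)+2x(2n)+x(2n+1)$. This operator is banded and surjective. The vectors $e_{2n}-2e_{2n+1}+e_{2n+2}$ are circuits, and consecutive ones have overlapping supports. An infinite block therefore remains after any finite set of columns is removed. By Theorems 3.1 and 5.4, some least-squares problem for $T$ with symmetric amplitude constraints has no solution.

**EXAMPLE 5.8** (One invisible direction). Let $g\in\ell^2(\mathbb N)$ have strictly positive entries, and let $T$ be the projector onto $\{g\}^\perp$. Removing one column makes $T$ bounded below, so Problem 1.1 is solvable for every even penalty. However, $\mathbb N$ is a single block, so the statements of Theorem 5.3 fail. The proof of Proposition 4.2 shows that the constraint $x\ge0$ already leaves some data without a solution.

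## REFERENCES

[1] S. AARONSON, S. BEN-DAVID, R. KOTHARI, S. RAO, AND A. TAL, *Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem*, in Proc. 53rd ACM Symp. Theory of Computing, 2021, pp. 1330–1342.

[2] J. ANTEZANA, G. CORACH, M. RUIZ, AND D. STOJANOFF, *Weighted projections and Riesz frames*, Linear Algebra Appl., 402 (2005), pp. 367–389.

[3] K. BREDIES AND D. A. LORENZ, *Linear convergence of iterative soft-thresholding*, J. Fourier Anal. Appl., 14 (2008), pp. 813–837.

[4] P. G. CASAZZA, *Characterizing Hilbert space frames with the subframe property*, Illinois J. Math., 41 (1997), pp. 648–666.

[5] O. CHRISTENSEN, *Frames containing a Riesz basis and approximation of the frame coefficients using finite-dimensional methods*, J. Math. Anal. Appl., 199 (1996), pp. 256–270.

[6] P. L. COMBETTES AND J.-C. PESQUET, *Proximal thresholding algorithm for minimization over orthonormal bases*, SIAM J. Optim., 18 (2007), pp. 1351–1376.

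[7] P. L. COMBETTES AND V. R. WAJS, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

[8] H. H. CRAPO, *A higher invariant for matroids*, J. Combinatorial Theory, 2 (1967), pp. 406–417.

[9] I. DAUBECHIES, M. DEFRISE, AND C. DE MOL, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[10] F. EKBATANI, B. NATURA, AND L. A. VÉGH, *Circuit imbalance measures and linear programming*, in Surveys in Combinatorics 2022, Cambridge University Press, Cambridge, 2022, pp. 64–114.

[11] S. A. GOREINOV, E. E. TYRTYSHNIKOV, AND N. L. ZAMARASHKIN, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[12] F. GRANOT AND A. F. VEINOTT, JR., *Substitutes, complements and ripples in network flows*, Math. Oper. Res., 10 (1985), pp. 471–497.

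[13] H. HUANG, *Induced subgraphs of hypercubes and a proof of the sensitivity conjecture*, Ann. of Math., 190 (2019), pp. 949–955.

[14] M. LEMOS AND J. OXLEY, *A sharp bound on the size of a connected matroid*, Trans. Amer. Math. Soc., 353 (2001), pp. 4039–4056.

[15] K. MENG, P. WU, AND X. YANG, *Lipschitz continuity of solution multifunctions of extended $\ell_1$ regularization problems*, arXiv:2406.16053, 2024.

[16] Y. NESTERENKO, *About subspaces the most deviating from the coordinate ones*, preprint, 2025.

[17] R. T. ROCKAFELLAR, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, Chapel Hill, NC, 1969, pp. 104–127.

[18] G. W. STEWART, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[19] M. J. TODD, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

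[20] S. A. VAVASIS AND Y. YE, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.
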